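\documentclass[aps,pre,onecolumn,amssymb,amsmath,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\e{\mathrm{e}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\cN{\mathcal{N}}
\begin{document}

\title{Poisson level spacing ratios in quantum Ising chains\\ with generic couplings of slowly growing range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the periodic critical quantum Ising chain of $L$ spins, perturbed by a Gaussian random combination of its first $d$ local conserved charges. The perturbation is translation invariant, has range about $d/2$, and may be as small as any fixed negative power of $L$. We prove that almost surely, in every momentum and parity sector, the joint distribution of consecutive spacing ratios converges to the Poisson one. This holds along primes $L$ as soon as $d/\ln\ln L\to\infty$, and along all $L$ if $d\geq\ln^5L$. For powers of two the threshold has order $\ln L$: the ratios are Poissonian for $d\geq60\ln L$, whereas almost all spacings vanish for $d\leq\frac13\ln L$. For fixed $d$, almost all spacings vanish along a set of lengths of density one. The case of fixed $d$ and prime $L$ remains open.
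\end{abstract}

\maketitle

\section{Introduction}

According to Berry and Tabor \cite{berry}, the levels of a generic integrable system should look locally like a Poisson process. This prediction was later carried over to integrable spin chains \cite{poilblanc}, and it has become a standard numerical test of integrability. In many-body problems the test is usually performed on the ratios \cite{huse,atas1}
\begin{equation}
r_i=\frac{s_{i+1}}{s_i},\qquad s_i=E_{i+1}-E_i,
\end{equation}
of spacings between ordered levels $E_i$, because they can be measured without knowing the density of states. Atas, Bogomolny, Giraud, Vivo and Vivo \cite{atas2} studied joint densities of such ratios and obtained the Poisson law for overlapping ratios. They found numerically that it describes a momentum sector of the critical Ising chain with $18$ spins in a weak longitudinal field.

Rigorous results are much harder to obtain. For flat tori, the pair correlation is known to be Poissonian for almost all or for Diophantine parameters \cite{sarnak,emm,kim}. Finitely many higher correlations are known for generic tori of large dimension \cite{vanderkam}. The full Poisson law was proved for lattice points near a random curve of low regularity \cite{sinai,major}. It was also proved for sums of $L$ independent random energies and for related spin glasses \cite{borgs,bovier}, where the number of random parameters is at least proportional to the size. For quadratic Fermi operators, Cunden, Maltsev and Mezzadri \cite{cunden} established the Gaussian density of states and gave numerical evidence for Poisson spacings. Riddell and Bertini \cite{riddell} constructed local hopping models with rationally independent one-particle energies and examined their ratios numerically.

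A clean chain with short-range couplings poses a specific difficulty. A handful of parameters has to randomize $2^L$ levels on the scale $2^{-L}$. The levels are moreover sums of roots of unity, and these can cancel exactly or almost exactly. (For the role of exact cancellations in one-particle resonances, see \cite{benoist}.) We ask how many local conserved charges must be added to the critical Ising Hamiltonian, with generic coefficients, to make its ratios Poissonian. Let $d$ denote this number. We obtain three answers.
\begin{enumerate}
\item If $L$ is prime, or more generally has no prime factor below $\ln^5L$, any $d$ with $d/\ln\ln L\to\infty$ suffices. The Poisson law then holds almost surely in every symmetry sector, jointly for any fixed number of consecutive ratios.
\item For arbitrary $L$, it suffices that $d\geq\ln^5L$.
\item The arithmetic of $L$ does matter. Along powers of two, the required $d$ has exact order $\ln L$. Any fixed $d$ fails along a set of lengths of density one, whatever the coefficients.
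\end{enumerate}
The positive results also hold for the XX chain at half filling with generic hopping up to distance $d$. All our perturbations preserve integrability, so the longitudinal field of \cite{atas2} is not covered.

The main idea is to regard the near-cancellations as short vectors of a Euclidean lattice of dimension $2L$. Translation of all momenta is a symmetry of this lattice, and it prevents any sublattice from being too dense. The reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{reverse} converts this into a count of short vectors. Galois conjugation then carries the count to all coarser scales.

Section \ref{sec:model} defines the chains, states the theorems and proves the negative result. Section \ref{sec:general} gives a general criterion for Poisson ratios that makes no use of a formula for the density of states. Section \ref{sec:roots} contains the estimate on sums of roots of unity, and Section \ref{sec:appl} applies it to the chains. Section \ref{sec:concl} concludes.

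\section{Ratios and degeneracies in integrable chains}\label{sec:model}

\subsection{Poisson distribution}

If $k+1$ consecutive spacings are independent exponential variables with a common mean, integration over the first spacing gives the joint density of their $k$ ratios:
\begin{equation}\label{poisson}
\mathcal P(r_1,\dots,r_k)=\frac{k!\,\prod_{j=1}^k r_j^{k-j}}{(1+f_k)^{k+1}},\qquad f_k=r_1+r_1r_2+\dots+r_1\cdots r_k .
\end{equation}
We say that a sequence of finite spectra has \emph{Poisson ratios} if, for every $k$, the empirical distribution of $(r_i,\dots,r_{i+k-1})$ over all $i$ converges weakly to \eqref{poisson}. Levels are counted with multiplicity, and undefined ratios are given an arbitrary value.

This property implies that the mean of $\min(r_i,1/r_i)$ tends to $2\ln2-1$. It also implies the Poisson law of \cite{atas2} for the $k$th overlapping ratio, whose density on $(0,1)$ is $r^k(k+1+kr)/(1+r)^2$. Adding or removing a vanishing fraction of the levels does not affect it.

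\subsection{The Ising chain and its charges}

On a ring of $L$ spins, put $S^{\mu\nu}_l=\sum_{n}\hat\sigma^\mu_n\hat\sigma^z_{n+1}\cdots\hat\sigma^z_{n+l-1}\hat\sigma^\nu_{n+l}$. The critical Ising Hamiltonian and its higher charges \cite{grady} are
\begin{equation}
I_1=-\sum_{n=1}^L\left(\hat\sigma^x_n\hat\sigma^x_{n+1}+\hat\sigma^z_n\right),\qquad I_{2l}=S_l^{yx}-S_l^{xy},\qquad I_{2l+1}=S_l^{yy}-S_{l+1}^{xx}\qquad(l\geq1).
\end{equation}
Each term of $I_j$ acts on at most $(j+3)/2$ consecutive spins. The charges commute with one another, with the translation $\hat T$ and with the parity $\Pi=\prod_n\hat\sigma_n^z$. A \emph{sector} is a joint eigenspace of $\hat T$ and $\Pi$. Its dimension is asymptotic to $2^L/(2L)$, since $|\mathrm{Tr}\,\hat T^a\Pi^b|\leq2^{L/2}$ unless $\hat T^a\Pi^b=1$.

We recall the Jordan--Wigner solution \cite{lsm,pfeuty}. At fixed parity one has $I_j=i\sum_{a=1}^{2L}\gamma_a\gamma_{a+j}$, where the Majorana operators obey $\gamma_{a+2L}=-\Pi\gamma_a$. Let
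\begin{equation}
K=\{x\in\mathbb R/2\pi\Z:\ \e^{2iLx}=-\Pi\},\qquad K_0=K\cap(0,\pi).
\end{equation}
A sector has an eigenbasis labelled by a set of distinct occupation vectors $\sigma\in\{0,1\}^{K_0}$, and
\begin{equation}\label{JW}
I_j=4\sum_{x\in K_0}\sin(jx)\left(\sigma_x-\tfrac12\right),\qquad 1\leq j<L .
\end{equation}
For $\Pi=-1$ there is also a zero mode. It does not enter \eqref{JW}, and its occupation is fixed by the parity.

\subsection{Statement of the results}

Fix $B\geq2$. Let $L$ tend to infinity along a sequence, and let $d=d(L)<L$. Assume that one of the following holds along the sequence:
\begin{itemize}
\item[(a)] $L$ has no prime factor below $\ln^5L$, and $d/\ln\ln L\to\infty$;
\item[(b)] $d\geq\ln^5L$;
\item[(c)] $L$ is a power of two, and $d\geq60\ln L$.
\end{itemize}
Let $a_j=a_j(L)\in[0,1]$ be deterministic amplitudes with $a_j\geq L^{-B}$ for $j\leq d$. Let $g_j,g_j'$ be independent standard Gaussian variables, the same for all $L$.

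\begin{theorem}\label{thm:ising}
Under these assumptions the following holds almost surely. For every choice of one sector for each $L$, the spectra of
\begin{equation}\label{H}
H_L=I_1+\sum_{j=1}^{L-1}a_jg_jI_j
\end{equation}
in these sectors have Poisson ratios.
\end{theorem}

The main case is $a_j=0$ for $j>d$, when $H_L$ has range about $d/2$. With $a_j=L^{-B}$ for $j\leq d$ and $B>2$, one even has $\|H_L-I_1\|\to0$. The couplings can also be taken independent of $L$: for instance $a_j=\e^{-j^2}$ is admissible along primes.

The second theorem allows an arbitrary unperturbed spectrum.

\begin{theorem}\label{thm:free}
Make the same assumptions on $L$, $d$ and $a_j$. Let $K=\{x\in\mathbb R/2\pi\Z:\e^{iLx}=\pm1\}$, for either sign. Let $\Omega_0\subset\{0,1\}^K$ have at least $2^L/L^2$ elements, and let $|E^0_\sigma|\leq L^B$ be deterministic. Then almost surely the spectra
\begin{equation}
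E_\sigma=E^0_\sigma+\sum_{j=1}^{d}a_j\sum_{x\in K}\left(g_j\cos jx+g_j'\sin jx\right)\sigma_x,\qquad\sigma\in\Omega_0,
\end{equation}
have Poisson ratios.
\end{theorem}

This covers each momentum sector of the half-filled XX chain with generic hopping up to distance $d$. It also covers the Ising chain in any transverse field, although the perturbation is then not of strictly finite range in the spins.

\subsection{Degeneracies at short range}

\begin{proposition}\label{prop:neg}
Suppose that $2L$ has a divisor $\nu$ with $1\leq d<\nu\leq\frac12\log_2L$. For any real combination of $I_1,\dots,I_d$ and any sector, the fraction of nonzero spacings is $o(1)$ as $L\to\infty$, uniformly.
\end{proposition}

\begin{proof}
The $2L$ points of $K$ split into $2L/\nu$ regular $\nu$-gons. The reflection $x\mapsto-x$ fixes at most two of them. The others form at least $L/\nu-1$ pairs $\{P,-P\}$, and each pair contains exactly $\nu$ points of $K_0$.

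For $1\leq j<\nu$ we have $\sum_{x\in P}\sin jx=0$. Hence occupying $P\cap K_0$ and occupying $(-P)\cap K_0$ contribute equally to \eqref{JW}. Two of the $2^\nu$ patterns on each pair are therefore equivalent. The number of distinct levels of given parity is at most
\[
2^L(1-2^{-\nu})^{L/\nu-1}\leq2^L\exp(1-\sqrt L/\nu)=o(2^L/L).\qedhere
\]
\end{proof}

If $L$ is a power of two and $d\leq\frac13\ln L$, we can take $\nu\in(d,2d]$. Condition (c) is thus sharp up to the constant. If $d$ is fixed, the integers $L$ with a prime factor in $(d,\frac12\log_2L]$ have density one, because $\sum_p1/p$ diverges.

\section{Joint distribution of the ratios: general results}\label{sec:general}

\subsection{A criterion}

From now on $L$ is large. The positive constants $c,C$ may change from line to line and may depend on $B$, on the length of the tuples considered and on the test functions. The symbol $O(L^{-\infty})$ means $O(L^{-A})$ for every $A$.

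\begin{proposition}\label{prop:crit}
For each $L$ consider at most $L^B$ spectra of the form
\[
E_\sigma=E_\sigma^0+g\cdot Q_\sigma,\qquad\sigma\in\Omega,\qquad D=|\Omega|,
\]
where $g$ is a standard Gaussian vector of dimension at most $2L$, and $E^0_\sigma,Q_\sigma$ are deterministic with $|E^0_\sigma|,|Q_\sigma|\leq L^B$. Let $\rho$ satisfy $\sqrt L\leq\ln(1/\rho)=o(\ln D)$. Assume that for all fixed $A$ and $\kappa$, and all large $L$, each spectrum satisfies:
\begin{itemize}
\item[(H1)] $|Q_\sigma-Q_{\sigma'}|>\rho$ for $\sigma\neq\sigma'$;
\item[(H2)] a ball of radius $t\in[\rho,L^{-2B}]$ contains at most $t^AD$ of the points $Q_\sigma$;
\item[(H3)] at most $\rho^AD^\kappa$ tuples $(\sigma_0,\dots,\sigma_\kappa)$ of distinct elements have $Q_{\sigma_\kappa}$ within distance $D^{-1/2}$ of the affine span of $Q_{\sigma_0},\dots,Q_{\sigma_{\kappa-1}}$.
\end{itemize}
Then almost surely, for every choice of one spectrum for each $L$, the ratios are Poisson.
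\end{proposition}

As in \cite{sarnak,vanderkam}, we average correlation sums over the parameters. We compare them with powers of the empirical density of states, which is never computed. Put
\[
h=\e^{-\ln^2L},\qquad\tau=\e^{-\ln^{3/2}L},\qquad w(t)=\min(1/t,\,D/h).
\]
Then $\tau$, $h\tau^{-C}$ and $\rho^{-C}D^{-1/2}$ are all $O(L^{-\infty})$.

\subsection{Nearly dependent tuples}

Let $V$ be an affine subspace of dimension at most $\kappa$, and let $t_\sigma=\mathrm{dist}(Q_\sigma,V)$. For $t\leq1$, the points with $t_\sigma\leq t$ lie in at most $(3L^B/t)^\kappa$ balls of radius $2t$. By (H2) with $A$ large, their number is at most $4t^2D$ when $\rho/4\leq t\leq L^{-2B}/2$. For $t=\rho/4$, each of these balls contains at most one point, by (H1). Summing over dyadic shells, we obtain, uniformly in $V$,
\begin{align}
\frac1D\sum_{\rho/4<t_\sigma\leq\tau}w(t_\sigma)&\leq C\tau,&
\frac1D\sum_{t_\sigma>\rho/4}w(t_\sigma)&\leq CL^{2B},\label{step1}\\
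\#\{\sigma:t_\sigma\leq\rho/4\}&\leq\rho^{-C},&
\frac1D\sum_{\sigma\in\Omega}w(t_\sigma)&\leq\rho^{-C}.\label{step2}
\end{align}

For a tuple $(\sigma_0,\dots,\sigma_\kappa)$, let $t_i$ be the distance from $Q_{\sigma_i}$ to the affine span of the preceding points. Call the tuple \emph{regular} if $t_i>\tau$ for all $i\geq1$.

\begin{lemma}\label{lem:irr}
The sum of $D^{-\kappa-1}\prod_{i=1}^\kappa w(t_i)$ over irregular tuples of distinct elements is $O(L^{-\infty})$.
\end{lemma}

\begin{proof}
First consider tuples in which all $t_i$ exceed $\rho/4$. Summing over $\sigma_\kappa,\sigma_{\kappa-1},\dots$ in turn and using \eqref{step1}, we see that they contribute at most $C\tau L^{2B\kappa}$.

Otherwise let $i$ be the first index with $t_i\leq\rho/4$. Each earlier weight is at most $4/\rho$. By \eqref{step2}, the normalized sum over each later point is at most $\rho^{-C}$. For the terms with $t_i>D^{-1/2}$, the normalized sum of $w(t_i)$ over $\sigma_i$ is at most $\rho^{-C}D^{-1/2}$, again by \eqref{step2}. For the terms with $t_i\leq D^{-1/2}$, (H3) bounds the normalized sum of $w(t_i)$ over $\sigma_0,\dots,\sigma_i$ by $\rho^A/h$. The total is at most $\rho^{-C}(D^{-1/2}+\rho^A)$, with $C$ independent of $A$.
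\end{proof}

\subsection{Second moment of the correlation sums}

Fix $k\geq1$ and the indicator $\chi$ of a bounded box in $\mathbb R^k$. For $L^{-B-3}\leq\ell\leq1/h$, define functions of $y=(y_0,\dots,y_k)$ by
\begin{align*}
F_1(y)&=h^{-1}1_{[0,h)}(y_0)\,(D\ell)^k\,\chi\big(D\ell(y_1-y_0),\dots,D\ell(y_k-y_0)\big),\\
F_0(y)&=\Big(\int\chi\Big)\prod_{i=0}^kh^{-1}1_{[0,h)}(y_i).
\end{align*}
The difference $F=F_1-F_0$ has integral zero and bounded $L^1$ norm, and it is supported within $Ch$ of the origin. Put
\begin{equation}
Y(u)=D^{-k-1}\sum_{\sigma_0,\dots,\sigma_k\ \mathrm{distinct}}F(E_{\sigma_0}-u,\dots,E_{\sigma_k}-u).
\end{equation}

\begin{lemma}\label{lem:var}
Let $u$ be a centred Gaussian variable with standard deviation $X=L^{B+2}$, independent of $g$. Then $\E\,Y(u)^2=O(L^{-\infty})$, uniformly in $\ell$.
\end{lemma}

\begin{proof}
Expand the square, and concatenate the two tuples into one of length $2k+2$. The variables $y_i=E_{\sigma_i}-u$ are jointly Gaussian. The conditional standard deviation of $y_i$ given the preceding variables is the distance from $(Q_{\sigma_i},X)$ to the linear span of the preceding vectors $(Q_{\sigma_j},X)$.

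For $i=0$ this distance is at least $1$. For $i\geq1$ it is at least $t_i/2$. Indeed, a linear combination whose coefficients add up to $1-s$ is at distance at least $\max(t_i-|s|L^B,\,|s|X)$. We now distinguish three kinds of terms.

\emph{Regular tuples.} The covariance matrix has determinant at least $\tau^C$ and norm at most $CX^2$. Hence the joint density has gradient at most $\tau^{-C}$. Since $F\otimes F$ has integral zero, each such term has expectation $O(h\tau^{-C})$.

\emph{Irregular tuples of distinct elements.} Each of $F_0$ and $F_1$ is bounded by
\begin{equation}\label{major}
Ch^{-1}1\{|y_0|\leq Ch\}\prod_{i=1}^k\epsilon^{-1}1\{|y_i-y_0|\leq C\epsilon\},
\end{equation}
with $\epsilon=h$ and $\epsilon=1/(D\ell)$ respectively. In both cases $h/D\leq\epsilon\leq h$. Integrating out the variables from the last to the first bounds the expectation by $C\prod_{i=1}^{2k+1}w(t_i)$. Lemma \ref{lem:irr} shows that the total contribution is $O(L^{-\infty})$.

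\emph{Two tuples with a common element.} The bound \eqref{major} remains valid after permuting the variables. We may thus suppose that the first element of the second tuple is a common one. Bound its factor by $1/h$ and omit it from the concatenation. Integrate out the other $2k+1$ variables as above, and sum over them using the last inequality of \eqref{step2}. The total is at most $\rho^{-C}/(hD)$.
\end{proof}

\subsection{Proof of the criterion}

Lemma \ref{lem:var} gives $\E\int_{-X}^X|Y(u)|\,du=O(L^{-\infty})$. Sum this over the spectra under consideration and over the $O(\ln^2L)$ powers of two $\ell$ in $[L^{-B-3},1/h]$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{BC}
\int_{-X}^X|Y(u)|\,du=O(L^{-\infty})
\end{equation}
for every $k$ and every box with rational corners, uniformly over these spectra and these $\ell$. Almost surely we also have $|g|\leq L$ for large $L$, so that all levels lie in $[-X+1,X-1]$. Fix such a realization of $g$.

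Define the empirical density of states
\[
\Lambda(u)=\frac{\#\{\sigma:E_\sigma\in[u,u+h)\}}{Dh}\leq\frac1h .
\]
Choose $u$ with probability density $\Lambda$, and then choose $\sigma_0$ uniformly among the levels in $[u,u+h)$. The resulting $\sigma_0$ is uniform on $\Omega$.

Given $u$, let $R_{\chi,\ell}(u)$ be the $k$th factorial moment measure, evaluated on $\chi$, of the point process
\begin{equation}\label{palm}
\{D\ell(E_\sigma-E_{\sigma_0}):\sigma\neq\sigma_0\}.
\end{equation}
The definitions give
\[
Y(u)=\ell^k\Lambda(u)\Big[R_{\chi,\ell}(u)-\Big(\frac{\Lambda(u)}{\ell}\Big)^k\int\chi\Big]+O(h^{-k-1}D^{-1}).
\]
Now let $\ell=\ell(u)$ be the power of two with $\ell\leq\Lambda(u)<2\ell$. The event $\ell(u)<L^{-B-3}$ has probability at most $4XL^{-B-3}=4/L$. By \eqref{BC}, the bracket therefore tends to zero in probability, for every $k$ and every rational box.

Its second term is the factorial moment measure of a Poisson process with intensity $\Lambda/\ell\in[1,2]$. Poisson processes are determined by these measures, and the interval $[1,2]$ is compact. By the method of moments, the process \eqref{palm}, multiplied by $\Lambda(u)/\ell(u)$, converges in law to the Poisson process of unit intensity.

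Thus the first $k+1$ spacings to the right of a uniformly chosen level become independent exponential variables after multiplication by the common factor $D\Lambda(u)$. This factor cancels in the ratios, and \eqref{poisson} follows. \qed

\section{Small sums of roots of unity}\label{sec:roots}

Let $M$ be a large integer and $\zeta=\e^{2\pi i/M}$. We identify $m\in\Z^M$ with the polynomial $m(z)=\sum_lm_lz^l$ modulo $z^M-1$. For $J\subset\Z/M\Z$, put
\[
q_J(m)=\sum_{j\in J}|m(\zeta^j)|^2 .
\]
For each divisor $\nu$ of $M$, let $C_\nu=\{j\in\Z/M\Z:\gcd(j,M)=\nu\}$. This class has $\varphi(M/\nu)$ elements, and the units modulo $M$ act transitively on it. Let $\cN$ be the set of divisors $\nu\leq\ln^4M$. If $M$ is a power of two, we keep in $\cN$ only the divisors $\nu\leq50\ln M$.

\begin{lemma}\label{lem:theta}
Let $0<t<1$, and suppose that
\begin{equation}\label{cover}
\frac{|J\cap C_\nu|}{|C_\nu|}\geq\frac{4\ln\ln M}{\ln(1/t)}\qquad\text{for all }\nu\in\cN .
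\end{equation}
Then, for $M$ larger than an absolute constant,
\begin{equation}\label{theta}
\sum_{m\in\Z^M}\exp\left(-\frac{|m|^2}6-\frac{q_J(m)}t\right)\leq1+M^{-3}.
\end{equation}
\end{lemma}

The proof uses three published results. We write $\det\Gamma$ for the covolume of a lattice $\Gamma$ in its own span.
\begin{itemize}
\item \emph{Reverse Minkowski theorem} \cite{reverse}. There is an absolute constant $C_0$ with the following property. If a lattice $\mathcal L$ of rank $n$ satisfies $\det\Gamma\geq1$ for all sublattices $\Gamma$, then $\sum_{y\in\mathcal L}\exp(-C_0\ln^2(2n)|y|^2)\leq3/2$.
\item \emph{Submodularity} \cite{stuhler,grayson}. Any two sublattices satisfy $\det(\Gamma\cap\Gamma')\det(\Gamma+\Gamma')\leq\det\Gamma\,\det\Gamma'$.
\item \emph{Resultants of cyclotomic polynomials} \cite{apostol}. For $a<a'$, $|\mathrm{Res}(\Phi_a,\Phi_{a'})|$ equals $p^{\varphi(a)}$ if $a'/a$ is a power of a prime $p$, and equals $1$ otherwise.
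\end{itemize}

\subsection{Determinants of sublattices}

Equip $\Z^M$ with the norm
\[
\|m\|^2=|m|^2+\frac{q_J(m)}t=\frac1M\sum_jw_j|m(\zeta^j)|^2,\qquad w_j=1+\frac M{2t}\big(1_J(j)+1_J(-j)\big).
\]
Thus $w_j\geq1$ for all $j$, and $w_j\geq1/t$ for $j\in J$. Multiplication by $z$ is an isometry.

For a nonempty union $S$ of classes, let $\Gamma_S$ consist of the $m$ with $m(\zeta^j)=0$ for all $j\notin S$. We claim that
\begin{equation}\label{det}
(\det\Gamma_S)^2\geq\prod_{C_\nu\subset S}\left(\frac{c\,\nu}{\ln M}\;t^{-|J\cap C_\nu|/|C_\nu|}\right)^{|C_\nu|}.
\end{equation}

To prove this, write $z^M-1=G(z)W(z)$ with $W(z)=\prod_{j\in S}(z-\zeta^j)$. Both factors are monic integer polynomials, and $\Gamma_S$ has the basis $z^iG$, $0\leq i<|S|$. The Vandermonde formula and the identity $|G(\zeta^j)W'(\zeta^j)|=M$ for $j\in S$ give
\[
(\det\Gamma_S)^2=\prod_{j\in S}\frac{w_j|G(\zeta^j)|^2\,|W'(\zeta^j)|}{M}=|\mathrm{Res}(G,W)|\prod_{j\in S}w_j .
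\]

Let $\mathcal A=\{M/\nu:C_\nu\subset S\}$, so that $W=\prod_{a\in\mathcal A}\Phi_a$. Then $\ln|\mathrm{Res}(G,W)|$ is at least the sum of $\varphi(a)\ln p$ over the pairs $(a,a')$ such that $a\in\mathcal A$, $a'\notin\mathcal A$, $a'\mid M$ and $a'=ap^i$ with $p$ prime and $i\geq1$.

Without the restriction $a'\notin\mathcal A$, this sum would equal $\sum_{a\in\mathcal A}\varphi(a)\ln(M/a)$. The pairs with a given $a'\in\mathcal A$ contribute at most
\[
\sum_{p\mid a'}\ln p\sum_{i\geq1,\ p^i\mid a'}\varphi(a'/p^i)=\varphi(a')\sum_{p\mid a'}\frac{\ln p}{p-1}\leq\varphi(a')\,(\ln\ln M+C).
\]
Here we used Mertens' estimate for the primes $p\leq\ln M$, and the fact that $M$ has at most $\ln M/\ln\ln M$ larger prime factors. Subtracting these contributions gives \eqref{det}.

\subsection{Proof of Lemma \ref{lem:theta}}

Let $S_0=\Z/M\Z$ if $M$ is not a power of two, and $S_0=\bigcup_{\nu\in\cN}C_\nu$ if it is. Every class contained in $S_0$ either has $\nu>\ln^4M$ or satisfies \eqref{cover}. For $S\subset S_0$, each parenthesis in \eqref{det} is therefore at least $s^2:=c\ln^3M$.

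Consider the nonzero sublattices $\Gamma\subset\Gamma_{S_0}$ that minimize $(\det\Gamma)^{1/\mathrm{rank}\,\Gamma}$. The minimum is attained, since only finitely many sublattices have determinant below a given bound. By submodularity, the sum of two minimizers is a minimizer. Adding the images of one minimizer under the powers of $z$, we obtain a minimizer that is an ideal. It contains every integer point of its span, for otherwise its determinant could be lowered. It is therefore one of the $\Gamma_S$. Hence \emph{every} sublattice of $\Gamma_{S_0}$ satisfies $\det\Gamma\geq s^{\mathrm{rank}\,\Gamma}$. In particular $\|m\|\geq s$ for all nonzero $m\in\Gamma_{S_0}$.

Apply the reverse Minkowski theorem to $s^{-1}\Gamma_{S_0}$. Since $C_0\ln^2(2M)/s^2\leq1/96$ for large $M$, we get
\begin{equation}\label{small}
\sum_{0\neq m\in\Gamma_{S_0}}\e^{-\|m\|^2/48}\leq\e^{-s^2/96}\sum_{0\neq m\in\Gamma_{S_0}}\e^{-\|m\|^2/96}\leq\e^{-\ln^2M}.
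\end{equation}
The summand in \eqref{theta} is at most $\e^{-\|m\|^2/6}$. This proves the lemma when $M$ is not a power of two.

If $M$ is a power of two, let $\nu_0$ be the least power of two exceeding $50\ln M$. The map $m\mapsto m'=(1-z^{M/\nu_0})m$ takes values in $\Gamma_{S_0}$ and satisfies $\|m'\|\leq2\|m\|$. Therefore
\[
\e^{-\|m\|^2/6}\leq\e^{-|m|^2/12}\,\e^{-\|m'\|^2/48}.
\]
The kernel of the map consists of the vectors of period $M/\nu_0$. In the norm $|\cdot|$ it is isometric to $\sqrt{\nu_0}\,\Z^{M/\nu_0}$. By Poisson summation, the sum of $\e^{-|m|^2/12}$ over any coset of the kernel is at most the sum over the kernel itself. That sum is at most $(1+3\e^{-\nu_0/12})^M\leq1+M^{-3}/2$. Together with \eqref{small} this gives \eqref{theta}. \qed

\section{Application to the Ising and free-fermion chains}\label{sec:appl}

\subsection{Common setting}

We prove Theorems \ref{thm:ising} and \ref{thm:free} together. In the first put $M=2L$, and extend any vector indexed by $K_0$ to an odd function on $K$. In the second put $M=L$ and $K_0=K$. In both cases $K$ is a regular $M$-gon, which we identify with $\Z/M\Z$, and
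\[
q_J(m)=\sum_{j\in J}\Big|\sum_{x\in K}m_x\e^{ijx}\Big|^2 .
\]

Let $n=|K_0|\in\{L-1,L\}$. The levels are labelled by a set $\Omega_0\subset\{0,1\}^{K_0}$ with at least $2^n/L^2$ elements. Up to a common additive constant they equal $E^0_\sigma+g\cdot Q\sigma$, where $Q$ is linear and $|E_\sigma^0|,|Q\sigma|\leq L^B$. From now on $J=\{1,\dots,d\}$. The lower bound on the amplitudes gives
\begin{equation}\label{Qlow}
|Qm|^2\geq L^{-2B}q_J(m).
\end{equation}

In each of the cases (a)--(c) there is a number $b\leq\ln M$ such that
\begin{equation}\label{b}
\frac{|J\cap C_\nu|}{|C_\nu|}\geq\frac bM\quad\text{for }\nu\in\cN,\qquad\frac{b}{\ln\ln M\,\ln(2|\cN|)}\to\infty .
\end{equation}
We check this case by case.
\begin{itemize}
\item[(a)] Here $\cN\subset\{1,2\}$. Take $b=\min(\lfloor d/2\rfloor,\lfloor\ln M\rfloor)$. The integers up to $2b$ share no odd prime factor with $M$, so each class with $\nu\in\cN$ contains at least $b$ of them.
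\item[(b)] Take $b=\ln M$, and note that $|\cN|\leq\ln^4M$. If $\nu\geq b$, use $\nu\in J\cap C_\nu$ and $|C_\nu|\leq M/\nu$. If $\nu<b$, then $J\cap C_\nu$ contains $\nu p$ for every prime $p\leq d/\nu$ not dividing $M$, and there are more than $b$ such primes.
\item[(c)] Take $b=\ln M$. For $\nu\in\cN$ we have $\nu\leq d$. Hence $J$ contains at least $d/(3\nu)$ odd multiples of $\nu$, while $|C_\nu|=M/(2\nu)$.
\end{itemize}

Define
\begin{equation}
\rho=\exp(-4M\ln\ln M/b),\qquad\text{so that}\quad\sqrt L\leq\ln(1/\rho)=o(L).
\end{equation}
Condition \eqref{cover} then holds with $t=\rho$. Extension from $K_0$ to $K$ at most doubles $|m|^2$. Lemma \ref{lem:theta} and \eqref{Qlow} thus imply
\begin{equation}\label{T}
\sum_{m\in\Z^{K_0}}\exp\left(-\frac{|m|^2}3-\frac{|Qm|^2}{\delta^2}\right)\leq1+M^{-3}\qquad\text{for all }0<\delta\leq\rho .
\end{equation}

Below, $\sigma$ is uniform on the whole cube $\{0,1\}^{K_0}$. We let $\xi$ be a centred Gaussian vector whose covariance is twice the identity, so that $\e^{-|v|^2}=\E\,\e^{i\xi\cdot v}$.

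\subsection{Separation: condition (H1)}

For $m\in\{0,\pm1\}^{K_0}$, the vector $\sigma+m$ belongs to the cube with probability $2^{-|m|^2}$. By \eqref{T}, the probability that some other point $\sigma'$ of the cube satisfies $|Q\sigma-Q\sigma'|\leq\rho$ is at most $\e M^{-3}$.

Remove all such $\sigma$ from $\Omega_0$, and call the remaining set $\Omega$. Only a fraction $O(1/L)$ of the levels is removed, so it suffices to prove the theorems for $\Omega$. This set satisfies (H1), and $D=|\Omega|\geq2^n/(2L^2)$.

\subsection{Intermediate scales: condition (H2)}

Let $\rho\leq t\leq L^{-2B}$. We first compare $\sigma$ with a discrete Gaussian vector, in the manner of Hal\'asz \cite{halasz}. Let $Z\in\Z^{K_0}$ have independent coordinates with
\[
\mathbb P(Z_x=l)=\vartheta^{-1}\e^{-\pi l^2},\qquad\vartheta=\sum_{l\in\Z}\e^{-\pi l^2}>1 .
\]
Since $\E Z_x^2<1/4$ and $1-\cos l\theta\leq l^2(1-\cos\theta)$, we have
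\[
|\cos(\theta/2)|\leq1-\tfrac14(1-\cos\theta)\leq\E\cos(Z_x\theta).
\]
It follows that $|\E_\sigma\e^{i\xi\cdot Q\sigma/t}|\leq\E_Z\e^{i\xi\cdot QZ/t}$. Average over $\xi$ and use \eqref{Qlow}. For every centre $v$ this gives
\begin{equation}\label{ball}
\mathbb P(|Q\sigma-v|\leq t)\leq\e\,\E\,\e^{-|Q\sigma-v|^2/t^2}\leq\e\,\E\,\e^{-|QZ|^2/t^2}\leq\e\,\psi,\qquad\psi:=\E\,\e^{-q_J(Z)/t}.
\end{equation}
We bound $\psi$ in three steps.

\emph{Positive correlation.} Any two nonnegative quadratic forms $q,q'$ satisfy
\begin{equation}\label{corr}
\E\,\e^{-q(Z)-q'(Z)}\geq\E\,\e^{-q(Z)}\;\E\,\e^{-q'(Z)}.
\end{equation}
This is due to Regev and Stephens-Davidowitz \cite{gaussians}. We recall the proof by duplication of variables, as in \cite{ginibre}.

Gaussian functions are averages of cosines, so it suffices to show that $\cos(\alpha\cdot Z)$ and $\cos(\beta\cdot Z)$ have nonnegative covariance. If $Z'$ is an independent copy of $Z$, this covariance equals
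\[
2\,\E[\eta(Z+Z')\eta(Z-Z')],\qquad\eta(U)=\sin(\alpha\cdot U/2)\sin(\beta\cdot U/2).
\]
The pair $(U,U')=(Z+Z',Z-Z')$ runs over all integer vectors with $U\equiv U'\pmod2$, with weight proportional to $\e^{-\pi(|U|^2+|U'|^2)/2}$. The expectation is therefore a sum of squares, one for each residue class.

\emph{Galois conjugation.} Each unit $a$ modulo $M$ has an odd representative. For this representative, $x\mapsto ax$ permutes $K$ and commutes with $x\mapsto-x$. It thus preserves the law of $Z$ as a function on $K$. Hence $q_{aJ}(Z)$ and $q_J(Z)$ have the same law.

\emph{Covering by conjugates.} We claim that there are units $u_1,\dots,u_N$ with
\[
N\leq C\ln(2|\cN|)\,\frac{\ln\rho}{\ln t},
\]
such that $J'=\bigcup_iu_iJ$ satisfies \eqref{cover}. The fraction of each class that has to be covered is
\[
\frac{4\ln\ln M}{\ln(1/t)}=\frac bM\,\frac{\ln\rho}{\ln t}\leq\frac14 .
\]

Choose the units independently and uniformly, and fix $\nu\in\cN$. Suppose that the required fraction of $C_\nu$ has not yet been reached. Each element of $u_iJ\cap C_\nu$ is uniform on $C_\nu$, so it is already covered with probability at most $1/4$. By Markov's inequality, with conditional probability at least $1/2$, at least half of these elements are new. By \eqref{b}, such a success raises the covered fraction by at least $b/(2M)$. Thus $N_0=\lceil2\ln\rho/\ln t\rceil$ successes suffice.

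Take $N=\lceil\max(4N_0,\,8\ln(2|\cN|))\rceil$. Hoeffding's inequality bounds the probability of failure for one class by $\e^{-N/8}\leq1/(2|\cN|)$. A union bound over $\cN$ proves the claim.

Now combine the three steps and apply Lemma \ref{lem:theta} to $J'$:
\[
\psi^N=\prod_{i=1}^N\E\,\e^{-q_{u_iJ}(Z)/t}\leq\E\,\e^{-q_{J'}(Z)/t}\leq2\vartheta^{-n}.
\]
Consequently
\[
\psi\leq\e^{-cL/N}\leq t^{A_L},\qquad A_L=\frac{c\,b}{\ln\ln M\,\ln(2|\cN|)} .
\]
By \eqref{b}, $A_L\to\infty$. Since $2^n\leq2L^2D$ and $t\leq1/L$, inequality \eqref{ball} gives (H2).

\subsection{Near dependences: condition (H3)}

Consider a tuple counted in (H3). There are real numbers $\alpha_i$ with
\[
\sum_i\alpha_i=0,\qquad\max_i|\alpha_i|=1,\qquad\Big|\sum_i\alpha_iQ\sigma_i\Big|\leq D^{-1/2}.
\]
At least three of them have modulus at least $\rho^2$. Otherwise the two largest in modulus would be opposite up to $O(\rho^2)$. The corresponding points $Q\sigma_i$ would then be within $CL^B\rho^2+D^{-1/2}<\rho$ of each other, contrary to (H1).

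Round each $\alpha_i$ away from zero to a multiple of $\rho^4$. There are at most $\rho^{-C}$ possible results. The rounded coefficients satisfy $|\sum_i\alpha_iQ\sigma_i|\leq\rho^3$, and three of them still have modulus at least $\rho^2$.

Fix these coefficients, and let the $\sigma_i$ be independent and uniform on the cube. Write $\phi(\xi)=\E_\sigma\e^{i\xi\cdot Q\sigma}$. Keeping only three factors and applying H\"older's inequality, we obtain
\begin{equation}\label{holder}
\mathbb P\Big(\Big|\sum_i\alpha_iQ\sigma_i\Big|\leq\rho^3\Big)\leq\e\,\E\prod_i|\phi(\alpha_i\xi/\rho^3)|\leq\e\sup_{0<\delta\leq\rho}\E|\phi(\xi/\delta)|^3 .
\end{equation}

The second and fourth moments of $|\phi(\xi/\delta)|$ are the averages of $\e^{-|Qm|^2/\delta^2}$ over $m=\sigma_1-\sigma_2$ and over $m=\sigma_1+\sigma_2-\sigma_3-\sigma_4$, respectively. In the first case a given $m$ has probability at most $2^{-n}2^{-|m|^2}$. In the second case a coordinate takes the values $0,\pm1,\pm2$ with probabilities $\frac38,\frac14,\frac1{16}$, so a given $m$ has probability at most $(3/8)^n(2/3)^{|m|^2}$. Since $\ln(3/2)>1/3$, inequality \eqref{T} gives
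\[
\E|\phi(\xi/\delta)|^2\leq2\cdot2^{-n},\qquad\E|\phi(\xi/\delta)|^4\leq2\,(3/8)^n .
\]
By the Cauchy--Schwarz inequality, the third moment is at most $2\cdot2^{-n}(3/4)^{n/2}$.

Inserting this in \eqref{holder} and summing over the rounded coefficients, we find that the number of tuples in (H3) is at most
\[
\rho^{-C}\,2^{n\kappa}\,(3/4)^{n/2}\leq\e^{-cL}D^\kappa .
\]
As $\ln(1/\rho)=o(L)$, condition (H3) holds.

Proposition \ref{prop:crit} now applies, simultaneously to all $2L$ sectors in the Ising case. This proves Theorems \ref{thm:ising} and \ref{thm:free}. \qed

\section{Conclusions}\label{sec:concl}

We have proved the Berry--Tabor prediction for the joint distribution of spacing ratios in the critical Ising chain perturbed by a generic combination of its first $d$ charges. Along primes it suffices that $d$ grow faster than $\ln\ln L$. Along arbitrary lengths $d\geq\ln^5L$ suffices, and along powers of two the required order is exactly $\ln L$. With fewer charges, a suitable small divisor of $2L$ makes almost all spacings vanish, even after momentum and parity are resolved. A ratio test of integrability can therefore depend on the factorization of the system size.

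We have not proved a Poisson law for a fixed number of charges, and the method meets two obstacles there. First, averaging over $d$ parameters controls only finitely many correlation functions. Second, for fixed $d$ we would have to exclude exponentially small sums of a bounded number of $L$th roots of unity, which belongs to an old open problem \cite{myerson}. It would be interesting to know whether some fixed $d$ gives Poisson ratios along the primes, and whether a weak longitudinal field, as used in \cite{atas2}, can replace the higher charges.

\end{document}
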